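\documentclass{article}
\usepackage{amsmath, amssymb, amsthm, natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\def\pr{\textup{pr}}
\def\PN{\textup{PN}}

\begin{document}

\title{Maximally selected probabilities of necessity with discretized outcomes:
an exact uniform law and a square-root threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ordinal outcomes are often obtained by cutting a numerical measurement into categories.
The assumption of monotonic incremental treatment effect identifies the probability of necessity on the resulting scale, and it implies inequalities that can be checked on the data.
We ask how much attribution an analyst can obtain by choosing cut points that pass this check.
We first show that, for a continuous measurement, the check does not lower the maximum for any number of levels.
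In a randomized experiment with $n$ units per arm and no treatment effect, the largest estimate of the average probability of necessity is then exactly uniform on $\{0,1/n,\ldots,1\}$, for every $n$.
With at most $J$ levels, we derive its limiting distribution in all regimes.
It vanishes if and only if $J=o(n^{1/2})$, and at the threshold it converges to an explicit functional of the Brownian bridge.
We also obtain the smallest finite-sample correction for the choice of cut points, and show that no estimator overcomes the threshold, even on a prespecified scale.
\end{abstract}

\section{Introduction to cut points and the probability of necessity}
\label{sec:intro}

The probability of necessity is the chance that a treated unit would have had a different outcome without the treatment. For binary outcomes it is identified under monotonicity \citep{pearl1999, tianpearl2000}. For ordinal outcomes, \citet{zhang2024} identified it under the assumption of monotonic incremental treatment effect, which allows each unit either to keep its level or to gain exactly one. They also gave inequalities that can falsify the assumption. Later work covers multi-valued treatments \citep{hashimoto2026}, general support restrictions \citep{koch2026}, causal networks \citep{zhou2026}, and continuous outcomes with two thresholds \citep{chaoge2026}. To our knowledge, this literature takes the categories as given.

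We study the choice of the categories. The application in \citet{zhang2024} cuts income at 0 and 2,650 dollars, and other cut points would change both the assumption and the answer. An analyst whose first scale is falsified will naturally try another. It is therefore useful to know how large the estimated probability of necessity can be made on a scale that is not falsified.

The closest statistical work concerns maximally selected test statistics \citep{miller1982, lausen1992} and spurious trends created by binning \citep{wainer2006}. Our problem has a different structure, because the cut points must jointly satisfy the falsification inequalities and their contributions add up. At the population level, \citet{robins1989} showed for failure times that a small excess risk is compatible with a probability of causation of one, and \citet[Proposition 2]{cote2026} gave the largest fraction of units that a monotone treatment can affect. Neither paper involves the selection of a scale.

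We reduce the problem to packing intervals of ranks. This yields a family of rank statistics, indexed by the number of levels, that runs from the one-sided Smirnov statistic to Galton's rank-order statistic. The null distributions of these two end points are classical \citep{smirnov1939, chung1949, hodges1955}; see \citet{delbarrio2022} for the modern theory of the latter. Our contributions are the reduction itself, the law of the size of the finest scale, the limit theory for the whole family, and an exact correction that is valid under every monotone treatment effect. All proofs are in the Supplementary Material.

\section{Potential outcomes and the probability of necessity on a chosen scale}
\label{sec:setup}

\subsection{Defining the reported probability of necessity}

Let $Z$ be a binary treatment, and let $V_1$ and $V_0$ be the potential values of a numerical measurement. Write
\[
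F_z(v)=\pr(V_z\le v\mid Z=1),\qquad \delta(v)=F_0(v)-F_1(v),\qquad F_z^{-1}(u)=\inf\{v:F_z(v)\ge u\},
\]
and suppose that $F_0$ is identified, for instance by randomization. A \emph{scale} with $J$ levels is a vector of cut points $c=(c_1<\cdots<c_{J-1})$. We put $c_J=\infty$, and we allow $J=1$. The scale defines the ordinal potential outcomes $Y_z=\#\{k:c_k<V_z\}$ and the observed outcome $Y=Y_Z$. Let $p_k=\pr(Y_1=k\mid Z=1)$ and $p'_k=\pr(Y_0=k\mid Z=1)$. The probability of necessity at level $k$ is
\[
\PN_k=\pr(Y_0\ne k\mid Z=1,Y=k).
\]

\begin{assumption}[monotonic incremental treatment effect on the scale $c$]
\label{as:inc}
$Y_1-Y_0\in\{0,1\}$.
\end{assumption}

Under Assumption \ref{as:inc}, $\PN_0=0$ and $\delta(c_k)=\pr(Y_0=k-1,Y_1=k\mid Z=1)$. Hence, for $k\ge1$ with $p_k>0$, $\PN_k$ equals
\begin{equation}\label{eq:r}
r_k(c)=\delta(c_k)/p_k
\end{equation}
\citep[Theorem 1]{zhang2024}. We set $r_0(c)=0$ and call $r_k(c)$ the \emph{reported} probability of necessity, since it can be computed whether or not the assumption holds. Its average over the treated units is
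\begin{equation}\label{eq:A}
A(c)=\sum_{k=1}^{J-1}\delta(c_k).
\end{equation}
Under Assumption \ref{as:inc}, $A(c)$ is the fraction of treated units who owe their level to the treatment.

\subsection{Comparing scales through intervals of ranks}

The falsification inequalities of \citet[Proposition 1]{zhang2024} are
\begin{equation}\label{eq:check}
\max(0,\,p_k+p'_{k-1}-1)\le\delta(c_k)\le\min(p_k,\,p'_{k-1}),\qquad k=1,\ldots,J-1.
\end{equation}
We call a scale \emph{admissible} if it satisfies \eqref{eq:check}. Our object of study is
\[
A_J=\sup\{A(c): c \text{ is admissible and has at most } J \text{ levels}\}.
\]
For comparison, an analyst could ignore \eqref{eq:check} and truncate each $r_k(c)$ to $[0,1]$. With $x_+=\max(x,0)$, the average would then be
\[
A^\circ(c)=\sum_{k=1}^{J-1}\min\{\delta(c_k)_+,\,p_k\},
\]
which equals $A(c)$ on admissible scales.

Attach to each real $v$ the interval of ranks $I(v)=(F_1(v),F_0(v)]$, which is empty if $\delta(v)\le0$. Let $|\cdot|$ denote the Lebesgue measure of a set.

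\begin{lemma}\label{lem:intervals}
For any distribution functions $F_0$ and $F_1$, the following are equivalent: (i) $c$ is admissible; (ii) the values at the cut points interlace,
\begin{equation}\label{eq:interlace}
F_1(c_1)\le F_0(c_1)\le F_1(c_2)\le F_0(c_2)\le\cdots\le F_1(c_{J-1})\le F_0(c_{J-1});
\end{equation}
(iii) some joint distribution with these marginals satisfies Assumption \ref{as:inc} on $c$. Moreover, every scale satisfies $A^\circ(c)=|\bigcup_k I(c_k)|$.
\end{lemma}

The equivalence of (ii) and (iii) is a special case of \citet[Proposition 1]{zhou2026}. It shows that no check of Assumption \ref{as:inc} based on the two marginals is stronger than \eqref{eq:check}. By Lemma \ref{lem:intervals}, $A_J$ is the supremum of the total length of at most $J-1$ disjoint intervals $I(v)$.

\section{Maximal Attribution and Inference after Choosing the Scale}
\label{sec:results}

\subsection{Maximal attribution in the population}

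Some of our results use the following conditions on the measurement.

\begin{assumption}[continuity]\label{as:cont}
$F_0$ and $F_1$ are continuous.
\end{assumption}

\begin{assumption}[monotonicity of the measurement]\label{as:mono}
$V_0\le V_1$.
\end{assumption}

For a single treated unit with measurement $v$, three levels are enough to produce any positive answer.

\begin{proposition}\label{prop:individual}
Under Assumptions \ref{as:cont} and \ref{as:mono}, if $\delta(v)>0$, then for every $\pi\in(0,1]$ there is an admissible scale $(c_1,c_2)$ with $c_1<v<c_2$ and $r_1(c)=\pi$.
\end{proposition}

The middle category in Proposition \ref{prop:individual} may contain few units. One might hope that admissibility at least restrains the average. Theorem \ref{thm:pack} shows that it does no more than truncation.

\begin{theorem}\label{thm:pack}
Suppose that every value of $F_0$ in $(0,1)$ is also a value of $F_1$, as is the case under Assumption \ref{as:cont}. For every scale $c$ there is an admissible scale $c'$, with no more levels than $c$, such that $A(c')\ge A^\circ(c)$. Consequently,
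\[
A_J=\sup_{c_1<\cdots<c_{J-1}}A^\circ(c),\qquad
\lim_{J\to\infty}A_J=\bigl|\{u\in(0,1):F_0^{-1}(u)<F_1^{-1}(u)\}\bigr| .
\]
\end{theorem}

Under Assumption \ref{as:mono}, the limit is the sharp upper bound on $\pr(V_1>V_0\mid Z=1)$ found by \citet{cote2026}. The identification formula can therefore return point values arbitrarily close to that bound.

\begin{example}\label{ex:shift}
Let $F_0$ have a density that is symmetric and unimodal about zero, and let $F_1(v)=F_0(v-\theta)$ with $\theta>0$. Then
\[
A_J=2F_0\{(J-1)\theta/2\}-1,
\]
which is the value that two levels would give for a shift $J-1$ times as large. For a standard normal $F_0$ and $\theta=0.2$, $A_J$ equals $0.08$, $0.16$, $0.31$ and $0.68$ for $J=2$, $3$, $5$ and $11$. The same marginals are compatible with a monotone treatment that affects only $8\%$ of the units.
\end{example}

The large values in Example \ref{ex:shift} need not be wrong. The estimand changes with the scale, and they are all correct if $V_1=V_0+\theta$. This ambiguity disappears when $V_1=V_0$. Assumption \ref{as:inc} then holds on every scale, and every probability of necessity is zero. We turn to that case next.

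\subsection{Exact distributions in a randomized experiment}

\begin{assumption}[randomized experiment]\label{as:rand}
The pairs $(V_{0i},V_{1i})$ of $n_0+n_1$ units are independent and identically distributed. Independently of them, $n_1$ units are assigned to treatment and $n_0$ to control.
\end{assumption}

A hat indicates that $F_0$ and $F_1$ have been replaced by the empirical distribution functions of the two arms. In statements about estimates, ``admissible'' means that \eqref{eq:check} holds exactly for the empirical distributions. Let $V_{z(i)}$ be the $i$th smallest observation in arm $z$. For $n_0=n_1=n$, Galton's rank-order statistic is
\[
G_n=\#\{i:V_{0(i)}<V_{1(i)}\}.
\]
Let $L_n$ be the largest number of levels with $\hat r_k(c)>0$ on any admissible scale, and let $d(m)$ be the number of divisors of $m$.

\begin{theorem}\label{thm:exact}
Suppose that Assumptions \ref{as:cont} and \ref{as:rand} hold with $n_0=n_1=n$.
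\begin{itemize}
\item[(a)] We have $\max_J\hat A_J=G_n/n$. The maximum is attained by an admissible scale on which the estimated probability of necessity is $1$ for $G_n$ treated units, who occupy $L_n$ levels, and is $0$ for all other treated units.
\item[(b)] If $V_1=V_0$, then $\max_J\hat A_J$ is uniformly distributed on $\{0,1/n,\ldots,1\}$.
\item[(c)] If $V_1=V_0$, then
\[
E(L_n)=\binom{2n}{n}^{-1}\sum_{m=1}^n d(m)\binom{2n}{n+m},
\qquad
\lim_{n\to\infty}\pr\bigl(L_n>x\,n^{1/2}\log n\bigr)=e^{-4x^2}\quad(x>0).
\]
\end{itemize}
\end{theorem}

Thus, in about one of every ten experiments on an inert treatment, some admissible scale declares the treatment necessary with certainty for at least $90\%$ of the treated units. Increasing the sample size does not help.

Part (b) combines part (a) with the theorem of \citet{chung1949}. For part (c), we show that the categories of the scale in (a) are the generations of a random forest. The construction is a version of the bounce path of \citet{haglund2003}, whose connection with the height of a lattice path appears in \citet{andrews2002}. Divisor sums for the heights of trees go back to \citet{debruijn1972}. As a check, take $n=2$. The six orderings of the pooled sample give $L_2=2,2,1,1,0,0$, and the formula gives the mean $(4+2)/6=1$.

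\subsection{Limiting distributions with a restricted number of levels}

The scale in Theorem \ref{thm:exact} has more levels than most analysts would accept, so we now restrict $J$. We also allow unequal arms and small nonzero effects. Let $N=n_0n_1/(n_0+n_1)$, and let $B$ be a standard Brownian bridge. For a continuous function $g$ on $[0,1]$ and $0<\lambda\le\infty$, define
\begin{equation}\label{eq:Psi}
\Psi_g(\lambda)=\sup\left\{|E|:\ E\subset\{g>0\}\text{ measurable},\ \int_E\frac{du}{g(u)}\le\lambda\right\}.
\end{equation}
To interpret \eqref{eq:Psi}, suppose that a cut point at rank $u$ yields an interval of length $g(u)/N^{1/2}$. Covering a set $E$ of ranks then takes about $N^{1/2}\int_E du/g(u)$ cut points, and $\lambda N^{1/2}$ is the number available.

\begin{theorem}\label{thm:limit}
Consider a sequence of experiments that satisfy Assumptions \ref{as:cont} and \ref{as:rand}, with $N\to\infty$. Suppose that
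\[
\sup_v\bigl|N^{1/2}\delta(v)-h\{F_1(v)\}\bigr|\to0
\]
for a continuous $h\ge0$ with $h(0)=h(1)=0$. Let $J=J_N\ge2$ satisfy $(J-1)/N^{1/2}\to\lambda$.
\begin{itemize}
\item[(a)] If $\lambda=0$, then $N^{1/2}\hat A_J/(J-1)$ converges in distribution to $\max_u\{B(u)+h(u)\}$.
\item[(b)] If $0<\lambda\le\infty$, then $\hat A_J$ converges in distribution to $\Psi_{B+h}(\lambda)$.
\end{itemize}
Both limits are unchanged if every category is required to contain a fraction at least $s_N$ of each arm, where $s_N=o(N^{-1/2})$.
\end{theorem}

With no treatment effect, $h=0$. The limit in (a) then has the tail probability $e^{-2x^2}$, and for $J=2$ we recover the theorem of \citet{smirnov1939}. To first order, every additional level adds another full copy of the Smirnov statistic. At the other extreme, $\Psi_B(\infty)=|\{B>0\}|$ is uniform on $[0,1]$ \citep{levy1939}, in agreement with Theorem \ref{thm:exact}.

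Because $\Psi_B(\lambda)>0$ almost surely for each $\lambda>0$, the spurious attribution $\hat A_J$ tends to zero in probability if and only if $J=o(N^{1/2})$. A rule such as ``at least 30 observations in each cell'' does not alter this conclusion.

\subsection{Sharp correction for the choice of the scale}

The distributions above also determine the worst overstatement when the treatment does have an effect. In the spirit of the attributable effects of \citet{rosenbaum2001}, define
\[
T(c)=\frac1{n_1}\sum_{i:Z_i=1}(Y_{1i}-Y_{0i}).
\]
If Assumption \ref{as:inc} holds on $c$, then $T(c)$ is the fraction of the treated sample whose level was changed by the treatment.

For $0<\alpha<1$, let $q_\alpha(J)$ be the smallest $q$ such that $\pr(\hat A_J\le q)\ge1-\alpha$ when both arms are drawn from one continuous distribution. Since $\hat A_J$ is a function of the pooled ranks, $q_\alpha(J)$ does not depend on that distribution. It can be obtained by simulation, because computing $\hat A_J$ is a weighted interval scheduling problem that dynamic programming solves.

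\begin{theorem}\label{thm:correct}
Under Assumptions \ref{as:mono} and \ref{as:rand}, for all $n_0$, $n_1$ and $J$,
\[
\pr\bigl\{T(c)\ge\hat A(c)-q_\alpha(J)\text{ for all admissible $c$ with at most $J$ levels}\bigr\}\ge1-\alpha .
\]
No smaller constant in place of $q_\alpha(J)$ gives this guarantee for all distributions that satisfy the assumptions.
\end{theorem}

By Theorem \ref{thm:limit},
\[
q_\alpha(J)\sim(J-1)\left\{\frac{\log(1/\alpha)}{2N}\right\}^{1/2}\quad\text{if } J/N^{1/2}\to0,
\qquad
q_\alpha(J)\to1-\alpha\quad\text{if } J/N^{1/2}\to\infty .
\]
The case $J=2$ covers all single cut points at once, and so gives bounds for the individual levels. With probability at least $1-\alpha$, on every admissible scale that satisfies Assumption \ref{as:inc}, the treatment was necessary for a fraction at least $\hat r_k(c)-q_\alpha(2)/\hat p_k$ of the treated units observed at level $k$.

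Theorem \ref{thm:correct} accounts for selection and sampling error only. Assumption \ref{as:inc} must still be justified on the selected scale. If it fails, $T(c)$ counts some units more than once.

\section{Illustration}
\label{sec:illustration}

We use the published counts for the job training data in Table 1 of \citet{zhang2024}, with cut points at 0 and 2,650 dollars. Their combination of the experimental and observational samples gives
\[
\hat I(c_1)=(0.243,\,0.397],\qquad \hat I(c_2)=(0.416,\,0.516].
\]
The scale is admissible, with $\hat r_1=0.89$, $\hat r_2=0.17$ and $\hat A=0.25$.

Now keep the first cut point at zero and move the second. By \eqref{eq:r}, $\hat r_1=0.154/\hat p_1$, so the estimate depends on the second cut point only through the share $\hat p_1$ of treated units labelled as having medium income. Table \ref{tab:lalonde} shows the resulting range. The inequalities at $c_1$ hold in every column. The only remaining requirement is $\hat\delta(c_2)\ge0$. Its population version follows from Assumption \ref{as:mono}, although the published counts do not determine the sample version at new cut points. The high value $0.89$ arises because the medium category is only slightly larger than the smallest admissible one.

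\begin{table}[t]
\centering
\caption{Estimated probability of necessity for medium income as the second cut point moves. The second column of values is the published scale, and the last merges all positive incomes.}
\label{tab:lalonde}
\begin{tabular}{lccccc}
share of treated units, $\hat p_1$ & 0.154 & 0.173 & 0.250 & 0.378 & 0.757\\
estimate, $\hat r_1$               & 1.00  & 0.89  & 0.61  & 0.41  & 0.20
\end{tabular}
\end{table}

Theorem \ref{thm:correct} does not require continuity, so it applies to the experimental sample despite the atom at zero income. In that sample, $n_1=185$, $n_0=260$, $\hat\delta(c_1)=0.111$ and $\hat\delta(c_2)=0.065$. Both are below the large-sample value $q_{0.05}(2)\approx0.118$, so neither level has a positive selection-adjusted lower bound. We have no reason to think that these cut points were selected from the data. The calculation shows what a study of this size would lose by not fixing them in advance.

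\section{Discussion of Prespecified Scales}
\label{sec:discussion}

One may ask whether a better estimator, or a scale fixed in advance, would permit more levels. Fix a scale with $J\ge2$ levels, and let $\mathcal P_J$ be the set of joint distributions of $(Y_0,Y_1)$ that satisfy Assumption \ref{as:inc}.

\begin{theorem}\label{thm:minimax}
Under Assumption \ref{as:rand} with $n_0=n_1=n$,
\[
\frac1{32}\min\left(1,\frac J{n^{1/2}}\right)\le
\inf_{\tilde A}\sup_{\mathcal P_J}E\bigl|\tilde A-\pr(Y_1\ne Y_0)\bigr|
\le\min\left(1,\frac J{n^{1/2}}\right),
\]
where the infimum is over all estimators based on the observed treatments and ordinal outcomes.
\end{theorem}

The square-root threshold thus belongs to the identified quantity itself. The assumption-free lower bound in Theorem 2 of \citet{zhang2024} behaves differently. Its average over the treated units is $\sum_k(p_k-p'_k)_+$, the largest difference between the two arms in the probability of a union of categories. Such unions lie in a class of Vapnik--Chervonenkis dimension at most $2J$. The plug-in error is therefore $O_p\{(J/N)^{1/2}\}$, uniformly over scales with $J$ levels \citep[Chapters 3--4]{devroye2001}. That bound tolerates $o(N)$ data-dependent levels, whereas point identification tolerates only $o(N^{1/2})$.

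Our distributional results concern randomized experiments. Their main ingredient, Lemma \ref{lem:det}, is deterministic and can be applied to other estimators of $F_0$ once their limit process is known. We do not have a closed form for the distribution function of $\Psi_B(\lambda)$ when $0<\lambda<\infty$.

\section*{Supplementary material}

\appendix
\setcounter{lemma}{0}
\renewcommand{\thelemma}{S\arabic{lemma}}
\numberwithin{equation}{section}

Section \ref{app:basic} proves Lemma \ref{lem:intervals} and Proposition \ref{prop:individual}.

Section \ref{app:pack} proves Theorem \ref{thm:pack} and verifies Example \ref{ex:shift}.

Section \ref{app:exact} proves Theorem \ref{thm:exact}. It constructs the finest scale, relates it to trees, and derives the limit of its size.

Section \ref{app:limit} deduces Theorem \ref{thm:limit} from a deterministic lemma.

Sections \ref{app:correct} and \ref{app:minimax} prove Theorems \ref{thm:correct} and \ref{thm:minimax}.

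Throughout, we use the fact that $F^{-1}(u)\le v$ if and only if $u\le F(v)$, for $0<u<1$.

\section{Proofs of Lemma \ref{lem:intervals} and Proposition \ref{prop:individual}}
\label{app:basic}

\begin{proof}[Proof of Lemma \ref{lem:intervals}]
Since $p_k=F_1(c_{k+1})-F_1(c_k)$, the inequalities $0\le\delta(c_k)\le p_k$ give \eqref{eq:interlace}. So (i) implies (ii).

Assume (ii), and let $V_z=F_z^{-1}(U)$ with $U$ uniform on $(0,1)$. Then $Y_z=\#\{k:F_z(c_k)<U\}$, so $Y_1-Y_0$ is the number of intervals $I(c_k)$ that contain $U$. These intervals are disjoint, which gives (iii).

Under (iii), $\delta(c_k)$ is the probability of $\{Y_0=k-1\}\cap\{Y_1=k\}$. The Fr\'echet bounds for this intersection are \eqref{eq:check}, which gives (i).

Finally, let $c$ be any scale. No $u\le F_1(c_1)$ belongs to $\bigcup_jI(c_j)$. A point $u\in(F_1(c_k),F_1(c_{k+1})]$ belongs to the union if and only if $u\le F_0(c_j)$ for some $j\le k$, that is, if and only if $u\le F_0(c_k)$. These points have measure $\min\{\delta(c_k)_+,p_k\}$. Summing over $k$ proves the last assertion.
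\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:individual}]
Choose $t$ with $F_1(v)<t<F_0(v)$. The continuous function $f=F_1+\delta/\pi$ tends to $0$ at $-\infty$ and satisfies $f(v)\ge F_0(v)>t$. Hence $f(c_1)=t$ for some $c_1<v$. Put $c_2=F_1^{-1}(t)$, so that $c_2>v$ and $F_1(c_2)=t$. Then $p_1=t-F_1(c_1)>0$ and $\delta(c_1)=\pi p_1\le p_1$. Assumption \ref{as:mono} gives $\delta(c_2)\ge0$. Therefore \eqref{eq:interlace} holds and $r_1(c)=\pi$.
\end{proof}

\section{Proof of Theorem \ref{thm:pack}}
\label{app:pack}

\begin{proof}
We scan $c_1,\ldots,c_{J-1}$ in order and build an admissible list of cut points with nonempty intervals. Let $W$ be the union of the intervals of the listed points. Let $e$ be the right end of the last of these intervals, with $e=0$ for the empty list. We maintain the property that, after step $k$,
\begin{equation}\label{eq:invariant}
W\supset I(c_1)\cup\cdots\cup I(c_k)\cup(F_1(c_k),e].
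\end{equation}
Before step $k$ we have $(F_1(c_k),e]\subset W$. This is trivial for $k=1$, and otherwise it follows from \eqref{eq:invariant} at step $k-1$. There are three cases.
\begin{itemize}
\item[1.] If $F_0(c_k)\le\max\{e,F_1(c_k)\}$, then $I(c_k)\subset W$, and we add nothing.
\item[2.] If $e\le F_1(c_k)<F_0(c_k)$, we append $c_k$.
\item[3.] If $F_1(c_k)<e<F_0(c_k)$, then $e$ is a value of $F_0$ in $(0,1)$, and hence a value of $F_1$. We append $v=F_1^{-1}(e)$. It satisfies $F_1(v)=e$ and $v>c_k$, so $I(v)=(e,F_0(v)]$ with $F_0(v)\ge F_0(c_k)$.
\end{itemize}
Each case preserves \eqref{eq:invariant}. At an appended point, $F_1$ is at least the previous $e$, which exceeds the value of $F_1$ at the previous listed point. So the list is increasing and satisfies \eqref{eq:interlace}. The final list $c'$ has at most $J-1$ points, and $A(c')=|W|\ge A^\circ(c)$ by Lemma \ref{lem:intervals}.

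Conversely, $A=A^\circ$ on admissible scales, and adding cut points cannot decrease $A^\circ$. This proves the formula for $A_J$.

A point $u\in(0,1)$ lies in $I(v)$ if and only if $F_0^{-1}(u)\le v<F_1^{-1}(u)$. Within $(0,1)$, the union of all the intervals $I(v)$ is therefore $\{F_0^{-1}<F_1^{-1}\}$, and rational $v$ give the same union. The limit follows from the continuity of Lebesgue measure along increasing unions.
\end{proof}

In Example \ref{ex:shift}, $F_1^{-1}=F_0^{-1}+\theta$. Hence $A^\circ(c)$ is the probability under $F_0$ of $\bigcup_k(c_k-\theta,c_k]$, a set of length at most $(J-1)\theta$. Among such sets, the interval of that length centered at zero has the largest probability, and cut points spaced $\theta$ apart produce it.

For the last assertion of the example, set $V_1=V_0$ on the common part of the two densities. The remaining mass of $F_0$ lies below $\theta/2$ and that of $F_1$ lies above $\theta/2$. Any coupling of these remainders is monotone, and their mass is $\delta(\theta/2)=A_2$.

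\section{Proof of Theorem \ref{thm:exact}}
\label{app:exact}

There are no ties, almost surely. Read the pooled sample in increasing order, and record a step $+1$ for a control unit and $-1$ for a treated unit. This gives a path $S_0=0,S_1,\ldots,S_{2n}=0$, and $n\hat\delta$ equals $S_i$ at the $i$th pooled observation. An \emph{excursion} is the part of the path between consecutive zeros. We have $V_{0(i)}<V_{1(i)}$ if and only if the $i$th down step belongs to a positive excursion. So $G_n$ is half the total length of the positive excursions. If $V_1=V_0$, the $\binom{2n}{n}$ paths are equally likely.

\subsection{Constructing the finest scale}

\begin{proof}[Proof of parts (a) and (b)]
Let $v_1$ be the smallest $v$ with $\hat\delta(v)>0$. Given $v_j$, let $v_{j+1}$ be the smallest $v$ with $\hat\delta(v)>0$ and $\hat F_1(v)\ge\hat F_0(v_j)$. Stop when no such point exists. These points form an admissible scale.

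Let $w_1<w_2<\cdots$ be the cut points with $\hat\delta>0$ on any admissible scale. Then $v_1\le w_1$. If $v_j\le w_j$, then $\hat F_1(w_{j+1})\ge\hat F_0(w_j)\ge\hat F_0(v_j)$, so $v_{j+1}$ exists and $v_{j+1}\le w_{j+1}$. Hence the number of points $v_j$ is $L_n$.

Consider a positive excursion with $m$ up steps, and number its control units and its treated units from $1$ to $m$. The first cut point in it is at the first up step, and its interval covers rank $1$. Put $e_1=1$. Suppose that the first $j$ cut points in the excursion cover the ranks $1,\ldots,e_j$, with $e_j<m$. The path is positive just after down step number $e_j$, so the next cut point is at that step. It covers the ranks $e_j+1,\ldots,e_{j+1}$, where
\begin{equation}\label{eq:recursion}
e_{j+1}=\text{the number of up steps before down step number } e_j .
\end{equation}
Once $e_j=m$, the next cut point is at the first step of the next positive excursion.

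Add one more cut point at the last step of each positive excursion, where $\hat\delta=0$. The scale remains admissible. The category that begins at $v_j$ now contains exactly the treated units whose ranks $v_j$ covers, so its estimate is $1$. These categories contain $G_n$ treated units in total, and every other treated unit has the estimate $0$. Thus $\hat A(c)=G_n/n$. Theorem \ref{thm:pack} applies to $(\hat F_0,\hat F_1)$ and gives $\hat A_J\le G_n/n$ for all $J$. This proves (a).

The theorem of \citet{chung1949} states that, for a uniformly chosen path of length $2n$ from $0$ to $0$, half the total length of the positive excursions is uniform on $\{0,\ldots,n\}$. This proves (b).
\end{proof}

\subsection{Proving the formula for the mean}

Let $R_t$ be the number of excursions that reach the height $t\ge1$, and let $b_n(m)=\binom{2n}{n+m}/\binom{2n}{n}$.

\begin{lemma}\label{lem:trees}
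If $V_1=V_0$, then $L_n$ has the same distribution as $\sum_{t\ge1}R_t$, and $\pr(R_t\ge j)=b_n(jt)$ for all $j,t\ge1$.
\end{lemma}

\begin{proof}
Take a positive excursion with $m$ up steps. Let $\xi_i$ be the number of up steps between down steps $i-1$ and $i$, where $\xi_1$ counts the up steps before the first down step other than the initial one. The excursions correspond bijectively to the sequences of nonnegative integers with $1+\xi_1+\cdots+\xi_i>i$ for $i<m$ and with equality for $i=m$. These sequences are the numbers of children, listed in breadth-first order, in the rooted ordered trees with $m$ vertices.

Equation \eqref{eq:recursion} reads $e_{j+1}=1+\xi_1+\cdots+\xi_{e_j}$. Hence $e_j$ is the number of vertices in the first $j$ generations of the tree, and the excursion contributes to $L_n$ the number of generations.

Now attach an edge below the root and record the height along a depth-first walk around the tree. This is a second bijection between these trees and the positive excursions with $m$ up steps, and it turns the number of generations into the height of the excursion. Apply the composition of the two bijections to every positive excursion, leaving the negative ones unchanged. The result is a permutation of the $\binom{2n}{n}$ paths that carries $L_n$ to the sum of the heights of the positive excursions, which is $\sum_tR_t$.

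The second assertion follows from the reflection principle. The event $R_t\ge j$ means that the path successively hits $t,0,t,\ldots,t$, at hitting times $\sigma_1<\cdots<\sigma_{2j-1}$. Change the signs of the steps in $(\sigma_1,\sigma_2],(\sigma_3,\sigma_4],\ldots,(\sigma_{2j-1},2n]$. The new path ends at $2jt$ and first hits $it$ at time $\sigma_i$. The operation is therefore a bijection onto the $\binom{2n}{n+jt}$ paths from $0$ to $2jt$.
\end{proof}

By Lemma \ref{lem:trees}, $E(L_n)=\sum_{t\ge1}\sum_{j\ge1}b_n(jt)=\sum_{m}d(m)b_n(m)$, as claimed in part (c).

\subsection{Proving the limit}

\begin{proof}[Proof of the limit in part (c)]
Below, $C$ denotes absolute constants.

\noindent{\bf Step 1:} We show that
\begin{equation}\label{eq:conc}
E|tR_t-R_1|\le C\bigl(t^{1/2}n^{1/4}+t\bigr).
\end{equation}
Give each excursion the weight $w=t\,1(\text{it reaches }t)-1(\text{it is positive})$. Then $|w|\le t$, and the weights sum to $tR_t-R_1$. Let $W_1$ be the total weight of the excursions that end by time $n$, and let $W_2$ be that of the excursions that start at or after time $n$. At most one excursion is left out. By time reversal, $W_1$ and $W_2$ have the same distribution, so it suffices to bound $E|W_1|$.

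Let $P$ be the law of the unconditioned simple random walk. The distribution of $(S_0,\ldots,S_n)$ has density $P(S_n=-x)/P(S_{2n}=0)$ with respect to $P$ at a path that ends in $x$. By Stirling's formula this density is at most $C$. We may therefore work under $P$.

Under $P$, the excursions are independent and identically distributed. Each is positive with probability $1/2$ and reaches $t$ with probability $1/(2t)$. So $w$ has mean $0$ and variance $(t-1)/2$. The index $\nu$ of the first excursion that ends after time $n$ is a stopping time, with mean $\sum_{i=0}^nP(S_i=0)\le Cn^{1/2}$. By Wald's second identity, the sum of the first $\nu$ weights has second moment at most $Ctn^{1/2}$. This sum differs from $W_1$ by at most $t$, which proves \eqref{eq:conc}.

\noindent{\bf Step 2:} For $m\le n$,
\[
b_n(m)=\prod_{i=1}^m\left(1-\frac m{n+i}\right)\le e^{-m^2/(2n)},
\]
and $b_n(m)=0$ for $m>n$. For $t>n^{1/2}$, Lemma \ref{lem:trees} then gives $E(R_t)=\sum_jb_n(jt)\le Ce^{-t^2/(2n)}$. Together with \eqref{eq:conc}, this yields
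\[
E\Bigl|\sum_{t\ge1}R_t-R_1\sum_{t\le n^{1/2}}\frac1t\Bigr|
\le C\sum_{t\le n^{1/2}}\bigl(t^{-1/2}n^{1/4}+1\bigr)+C\sum_{t>n^{1/2}}e^{-t^2/(2n)}
\le Cn^{1/2}.
\]
The product formula also gives $\pr(R_1>xn^{1/2})\to e^{-x^2}$. Since $\sum_{t\le n^{1/2}}t^{-1}\sim(\log n)/2$, we obtain
\[
\frac{\sum_tR_t}{n^{1/2}\log n}=\frac{R_1}{2n^{1/2}}+o_p(1).
\]
The conclusion follows from Lemma \ref{lem:trees}.
\end{proof}

\section{Proof of Theorem \ref{thm:limit}}
\label{app:limit}

We begin with a deterministic statement.

\begin{lemma}\label{lem:det}
Let $g$ be continuous on $[0,1]$, with $g(0)=g(1)=0$, $M=\max g>0$ and $|\{g=0\}|=0$. Consider a sequence of pairs of distribution functions $(F_0,F_1)$, of positive numbers $\epsilon\to0$, and of integers $K=J-1\ge1$ with $K\epsilon\to\lambda\in[0,\infty]$. Suppose that
\begin{equation}\label{eq:approx}
\sup_v\bigl|\delta(v)/\epsilon-g\{F_1(v)\}\bigr|\to0
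\end{equation}
and that the largest jump $\rho$ of $F_1$ is $o(\epsilon)$. Then $A_J/(K\epsilon)\to M$ if $\lambda=0$, and $A_J\to\Psi_g(\lambda)$ if $\lambda>0$. The same holds if every category must have probability at least $s=o(\epsilon)$ under both distributions.
\end{lemma}

By \eqref{eq:approx}, the intervals $I(v)$ have length $O(\epsilon)$, uniformly in $v$. Since $g$ is uniformly continuous, there are numbers $\eta\to0$ such that
\begin{equation}\label{eq:eta}
|\delta(v)/\epsilon-g(u)|\le\eta\qquad\text{for all $v$ and all } u\in I(v)\cup\{F_1(v)\}.
\end{equation}
We prove the upper and lower bounds in Lemma \ref{lem:det} separately.

\subsection{Proving the upper bounds in Lemma \ref{lem:det}}

\begin{proof}
By \eqref{eq:eta}, $A_J\le K\epsilon(M+\eta)$, which settles $\lambda=0$. Every $I(v)$ is contained in $\{g\ge-\eta\}$, so $A_J\le|\{g\ge-\eta\}|\to|\{g>0\}|$, which settles $\lambda=\infty$.

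Let $0<\lambda<\infty$. For $x>0$, the function $\phi_x(y)=1-x/\max(x,y)$ is continuous and nondecreasing, with values in $[0,1]$. Every $a\ge0$ satisfies $a\le\epsilon x+a\phi_x(a/\epsilon)$. On an admissible scale with at most $K$ cut points, the intervals $I(c_k)$ are disjoint and have lengths $\delta(c_k)$. Hence
\[
A(c)\le K\epsilon x+\sum_k\int_{I(c_k)}\phi_x\{\delta(c_k)/\epsilon\}\,du
\le K\epsilon x+\int_0^1\phi_x\{g(u)+\eta\}\,du .
\]
By bounded convergence,
\begin{equation}\label{eq:dual}
\limsup A_J\le\lambda x+\int_{\{g>x\}}\{1-x/g(u)\}\,du\qquad(x>0).
\end{equation}
If $\int_{\{g>0\}}du/g\le\lambda$, then $\Psi_g(\lambda)=|\{g>0\}|$, and we let $x\downarrow0$ in \eqref{eq:dual}. Otherwise, $x=\inf\{y>0:\int_{\{g>y\}}du/g\le\lambda\}$ lies in $(0,M]$ and satisfies
\[
\int_{\{g>x\}}\frac{du}g\le\lambda\le\int_{\{g\ge x\}}\frac{du}g .
\]
Choose $E$ with $\{g>x\}\subset E\subset\{g\ge x\}$ and $\int_Edu/g=\lambda$. For this $x$, the right side of \eqref{eq:dual} equals $|E|$, which is at most $\Psi_g(\lambda)$.
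\end{proof}

\subsection{Proving the lower bounds in Lemma \ref{lem:det}}

\begin{proof}
\noindent{\bf Step 1:} Filling one interval. Fix $x>0$ and $u<u'$ with $[u,u']\subset\{g>x\}\subset(0,1)$. We work far enough along the sequence that $\eta<x/2$. Put $v_1=F_1^{-1}(u)$. As long as $\max\{F_0(v_j),F_1(v_j)\}\le u'$, keep $v_j$ and put $v_{j+1}=F_1^{-1}\{F_0(v_j)\}$.

For $0<y<1$ we have $y\le F_1\{F_1^{-1}(y)\}\le y+\rho$. By induction and \eqref{eq:eta}, every kept point has $F_1(v_j)\in[u,u']$ and
\[
0<\epsilon(x-\eta)\le\delta(v_j)\le\epsilon(M+\eta).
\]
So the process stops, the kept points satisfy \eqref{eq:interlace}, and their intervals lie in $[u,u']$. Each interval is preceded by an uncovered gap of length at most $\rho$. The uncovered piece at the right end has length at most $\rho+\epsilon(M+\eta)$.

\noindent{\bf Step 2:} The case $\lambda=0$. Fix $0<x<M$ and an interval as in Step 1. At least $(u'-u)/\{\rho+\epsilon(M+\eta)\}-1$ points are kept, and this number eventually exceeds $K$. The first $K$ points give $A_J\ge K\epsilon(x-\eta)$. Letting $x\uparrow M$ gives $\liminf A_J/(K\epsilon)\ge M$.

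\noindent{\bf Step 3:} The case $\lambda>0$. Fix $0<a<\Psi_g(\lambda)$, and take a set that is feasible in \eqref{eq:Psi} and has measure greater than $a$. After removing a small part, we may assume that it lies in $\{g>x\}$ for some $x>0$ and that the integral of $1/g$ over it is less than $\lambda$. The set $\{g>x\}$ is open, and $1/g$ is bounded on it. Approximation in measure therefore gives a finite union $E\subset\{g>x\}$ of disjoint closed intervals with $|E|>a$ and $\int_Edu/g<\lambda$.

Apply Step 1 to each interval of $E$. The $K'$ kept points together form an admissible scale $c$. By \eqref{eq:eta},
\[
K'\epsilon=\sum_k\int_{I(c_k)}\frac{\epsilon}{\delta(c_k)}\,du\le\int_E\frac{du}{g(u)-\eta}\to\int_E\frac{du}{g(u)}<\lambda .
\]
Thus $K'\le K$ eventually, and $K'\rho\to0$. The uncovered part of $E$ has measure at most $K'\rho+O(\epsilon)$, so $\liminf A_J\ge|E|>a$.

\noindent{\bf Step 4:} The sizes of the categories. On the scales of Steps 2 and 3, \eqref{eq:check} gives $\min(p_k,p'_{k-1})\ge\delta(c_k)\ge\epsilon x/2$ for each cut point. The lowest level under $F_1$ and the highest level under $F_0$ have probabilities bounded away from zero, because all the intervals lie in a fixed compact subset of $(0,1)$. So these scales eventually meet any requirement $s=o(\epsilon)$. The upper bounds are unaffected by such a requirement.
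\end{proof}

\subsection{Deducing Theorem \ref{thm:limit}}

\begin{proof}
The stated limits do not depend on the ratio $n_0/n_1$. By passing to subsequences, we may assume that $N/n_0\to w\in[0,1]$, so that $N/n_1\to1-w$. Represent the samples by quantile transforms of uniform variables. Then
\[
N^{1/2}\hat\delta(v)=(N/n_0)^{1/2}\beta_0\{F_0(v)\}-(N/n_1)^{1/2}\beta_1\{F_1(v)\}+N^{1/2}\delta(v),
\]
where $\beta_0$ and $\beta_1$ are independent uniform empirical processes. By Donsker's theorem and the almost sure representation theorem, we may suppose that they converge uniformly, almost surely, to independent Brownian bridges $B_0$ and $B_1$. The process $B=w^{1/2}B_0-(1-w)^{1/2}B_1$ is again a Brownian bridge.

The functions $F_0$, $F_1$ and $\hat F_1$ differ by $o(1)$ uniformly. Hence $(\hat F_0,\hat F_1)$ satisfies \eqref{eq:approx} almost surely, with $\epsilon=N^{-1/2}$ and $g=B+h$. The jumps of $\hat F_1$ equal $1/n_1\le\epsilon^2$. We have $\max g\ge\max B>0$ almost surely. Since $g(u)$ has a continuous distribution for each $u\in(0,1)$, Fubini's theorem gives $|\{g=0\}|=0$ almost surely. Lemma \ref{lem:det} therefore applies to almost every realization.
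\end{proof}

\section{Proof of Theorem \ref{thm:correct}}
\label{app:correct}

\begin{proof}
Enlarging the probability space if necessary, write $V_{0i}=F_0^{-1}(U_i)$ for all units, where the $U_i$ are independent uniform variables that are independent of the assignment. Let $H_0$ and $H_1$ be the empirical distribution functions of the $U_i$ in the control and treated arms. Let $A^*_J$ be the value of $A_J$ for the pair $(H_0,H_1)$. By definition, $\pr\{A^*_J\le q_\alpha(J)\}\ge1-\alpha$.

Let $c$ be admissible for $(\hat F_0,\hat F_1)$, with at most $J$ levels, and put $u_k=F_0(c_k)$. Then $H_0(u_k)=\hat F_0(c_k)$, and $H_1(u_k)$ is the fraction of treated units with $V_{0i}\le c_k$. Therefore
\[
T(c)=\sum_k\{H_1(u_k)-\hat F_1(c_k)\},\qquad
\hat A(c)-T(c)=\sum_k\{H_0(u_k)-H_1(u_k)\}.
\]
Assumption \ref{as:mono} gives $\hat F_1(c_k)\le H_1(u_k)$. Keep only the indices that contribute a positive term to the last sum. For two kept indices $k<l$,
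\[
H_1(u_k)<H_0(u_k)=\hat F_0(c_k)\le\hat F_1(c_l)\le H_1(u_l).
\]
So the kept points $u_k$ form an admissible scale for $(H_0,H_1)$. It follows that $\hat A(c)-T(c)\le A^*_J$ for all such $c$ at once, which proves the guarantee.

If $V_1=V_0$ and $F_0$ is continuous, then $T(c)=0$ for every $c$. The event in the theorem, with a constant $q$ in place of $q_\alpha(J)$, becomes $\{\hat A_J\le q\}$. Its probability is less than $1-\alpha$ whenever $q<q_\alpha(J)$.
\end{proof}

\section{Proof of Theorem \ref{thm:minimax}}
\label{app:minimax}

\begin{proof}
On $\mathcal P_J$, the target equals $E(Y_1)-E(Y_0)$. The difference of the sample means is unbiased and has variance at most $(J-1)^2/(2n)$. Truncating it to $[0,1]$ gives the upper bound.

For the lower bound we use Le Cam's two-point method. Let $Y_0$ be uniform on $\{0,\ldots,J-1\}$, and put $a=\min\{1,J/(4n^{1/2})\}$. Under the first distribution, $Y_1=Y_0$ and the target is $0$. Under the second, a unit with $Y_0=k-1$ gains one level with probability $2a\min(k,J-k)/J\le1$. The mass that moves into level $k$ is $\delta_k=2a\min(k,J-k)/J^2$, for $k=0,\ldots,J$, and the target is
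\[
\Delta=\sum_k\delta_k=\frac{2a\lfloor J^2/4\rfloor}{J^2}\ge\frac{4a}9 .
\]
The control arm has the same distribution in both cases. In the treated arm, the probability of level $k$ changes from $1/J$ by $\delta_k-\delta_{k+1}$, which is at most $2a/J^2$ in absolute value. The chi-squared divergence for one treated unit is thus at most $4a^2/J^2$. The Kullback--Leibler divergence for the whole experiment is at most $4na^2/J^2\le1/4$. By Pinsker's inequality, the total variation distance is at most $8^{-1/2}<0.36$.

For any estimator, the two risks consequently sum to at least $0.64\Delta$. The larger is at least $0.32\Delta\ge a/8\ge\min(1,J/n^{1/2})/32$.
\end{proof}

\end{document}
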